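# A rank proof of the factor two bound for generators of cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Mayer and von der Warth that a conically independent generator of a convex cone has at most twice as many elements as any other generator. Expressing the two generators in terms of each other yields nonnegative matrices $A$ and $B$. Conic independence forces $BA-I$ to be nonnegative and to have rank at most half its order, and the theorem follows by subadditivity of rank. The proof uses only elementary linear algebra and does not decompose the cone. The same matrices give the sharp form of the bound and justify the polynomial-time algorithm for minimum cardinality generators.

**Keywords:** conically independent; cone; positive basis; minimum cardinality; rank
**MSC Subject Classification:** 90C25, 52A20

## 1 Introduction

A set $S\subseteq\mathbb{R}^n$ generates the cone formed by its nonnegative linear combinations. It is conically independent if removing any element makes that cone smaller. Unlike the bases of a vector space, the conically independent generators of a cone can differ in size. Mayer and von der Warth [1, Theorem 16] proved that they never exceed the minimum size by more than a factor of two.

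When the cone is a linear space of dimension $d$, this follows from the classical bound $2d$ on the size of a positive basis [2, Theorem 6.7], for which Audet [3] gave a short proof using basic feasible solutions. The proof for general cones in [1] has four parts:

1) The elements of a generator that lie in the lineality space $L$ generate $L$. This is quoted from [4].
2) Projecting onto $L^\perp$ gives a pointed cone and preserves the number and the conic independence of the remaining elements.
3) Conically independent generators of a pointed cone have minimum size. This is quoted from [5].
4) The bound $2d$ holds in $L$.

Audet's argument can replace only the last part. Kabra et al. [6, Section 5.3] and Karzand [7, Appendix A.10] also use the decomposition along $L$ to determine the minimum size of a generator.

We replace the first three parts by one rank inequality, and the fourth by a short induction. Our model is the textbook proof that two bases have equal size because their transition matrices satisfy $BA=I$. For cones, the matrix $BA-I$ need not vanish, but it is nonnegative. To our knowledge, this way of proving the theorem is new. The lemma that bounds the rank of $BA-I$ is classical in substance: it is the bound $2d$ expressed through linear relations. This viewpoint is that of Shephard's diagrams [8], and the idea of removing one minimal positive dependence at a time underlies Reay's decomposition of positive bases [9] (stated in [10, Section 3]). We prove the lemma in full and use none of these results.

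Small generators are useful for reducing the number of objectives in multi-objective optimization [1, 6, 7]. In Section 4 we show that our argument also proves that the algorithm of [1] finds a smallest one.

## 2 Preliminaries

Inequalities between vectors or matrices are meant entrywise. The support of a vector is the set of positions of its nonzero entries.

**Definition 1** (Cone, Generator): For $S\subseteq\mathbb{R}^n$, let $\operatorname{cone}(S)$ be the set of finite nonnegative linear combinations of elements of $S$, including the empty combination $0$. We call $S$ a generator of the cone $C$ if $\operatorname{cone}(S)=C$.

**Definition 2** (Conically independent, Minimum): A generator $S$ of $C$ is conically independent if $s\notin\operatorname{cone}(S\setminus\{s\})$ for all $s\in S$, or equivalently, if no proper subset of $S$ generates $C$. It is minimum if no generator of $C$ has smaller cardinality.

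**Definition 3** (Relation): For a finite set $S=\{s_1,\dots,s_m\}$, let $\boldsymbol S$ be the matrix with columns $s_1,\dots,s_m$. A relation of $S$ is a vector $x\in\mathbb{R}^m$ with $\boldsymbol Sx=0$.

**Remark 4**: If $S$ is finite and conically independent, then no relation of $S$ has exactly one negative entry. Indeed, if $x_i$ were the only negative entry, then $s_i=\sum_{j\ne i}(x_j/|x_i|)\,s_j$ would lie in $\operatorname{cone}(S\setminus\{s_i\})$.

## 3 Comparing two generators

The idea is to use Remark 4 twice: first to show that $BA-I$ is nonnegative, and then to bound its rank. The second use rests on the following lemma, which supplies the factor two.

**Lemma 5**: Let $W\subseteq\mathbb{R}^m$ be a linear subspace spanned by nonnegative vectors. If no vector in $W$ has exactly one negative entry, then $\dim W\le m/2$.

*Proof*: We use induction on $m$, the case $W=\{0\}$ being trivial. Among the nonzero nonnegative vectors of $W$, choose $u$ with smallest support $U$. Since $-u\in W$, we have $|U|\ge2$. Let $\pi$ be the map that deletes the coordinates in $U$. For $x\in W$, put
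$$x':=x-\Big(\min_{i\in U}\frac{x_i}{u_i}\Big)u\in W.$$
Outside $U$, this vector agrees with $x$. On $U$, it is nonnegative and has a zero entry.

Thus $\pi(x)$ has as many negative entries as $x'$, so it does not have exactly one. As $\pi(W)$ is spanned by nonnegative vectors, induction gives $\dim\pi(W)\le(m-2)/2$.

If $\pi(x)=0$, then $x'$ is nonnegative with smaller support than $u$, so $x'=0$ and $x\in\mathbb{R}u$. Hence $\dim W\le1+\dim\pi(W)\le m/2$. □

**Theorem 6**: Let $S$ be a conically independent generator of a cone $C$, and let $T$ be any generator of $C$. Then $|S|\le2|T|$.

*Proof*: Suppose first that $m:=|S|$ and $k:=|T|$ are finite. Since both sets generate $C$, there are nonnegative matrices $A\in\mathbb{R}^{k\times m}$ and $B\in\mathbb{R}^{m\times k}$ with $\boldsymbol S=\boldsymbol TA$ and $\boldsymbol T=\boldsymbol SB$. Put
$$N:=BA-I_m.$$
Then $\boldsymbol SN=0$, so the column space of $N$ consists of relations of $S$. In each column of $N$, only the diagonal entry can be negative. By Remark 4 it is not, and so $N\ge0$. By Remark 4 again, Lemma 5 applies to the column space of $N$. Therefore
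$$m=\operatorname{rank}(BA-N)\le\operatorname{rank}(BA)+\operatorname{rank}(N)\le k+\frac m2,$$
that is, $m\le2k$.

For arbitrary $S$ and $T$, choose for each $t\in T$ a finite set $S_t\subseteq S$ with $t\in\operatorname{cone}(S_t)$. The union of these sets generates $C$, so it equals $S$. Hence $S$ is finite if $T$ is finite, and $|S|\le|T|$ if $T$ is infinite. □

Taking $T$ to be minimum gives [1, Theorem 16]. This holds whether the minimum is taken over all generators or only over the subsets of a prescribed generator.

## 4 Algorithms

To certify that a generator is minimum, we read off a more precise bound from the same matrices.

**Lemma 7**: Let $S$ and $T$ be finite generators of the same cone, with $S$ conically independent. Let $W$ be the span of the nonnegative relations of $S$, and let $r:=\dim W$.

1) If $r=0$, then $|T|\ge|S|$.
2) If $r>0$, then $|T|\ge|S|-r+1$.

*Proof*: Take $A$, $B$ and $N$ from the proof of Theorem 6. The columns of $N$ lie in $W$. If $Ax=0$, then $x=-Nx\in W$. Thus $\ker A\subseteq W$, and
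$$|S|-|T|\le\dim\ker A\le r.$$
This proves 1). If $r>0$, take a nonzero $u\ge0$ in $W$. Then $BAu=u+Nu\ge u$, so $Au\ne0$. Hence $\ker A$ is a proper subspace of $W$, which proves 2). □

**Remark 8** (Sharp bound): Lemma 5 gives $r\le|S|/2$. So either $S$ is minimum, or $|S|\le2|T|-2$ for every finite generator $T$. Equality holds for the generators $S=\{\pm e_1,\dots,\pm e_n\}$ and $T=\{e_1,\dots,e_n,-\sum_ie_i\}$ of $\mathbb{R}^n$.

**Algorithm 9** ([1, Algorithms 19 and 20]): Given a finite set $X\subseteq\mathbb{Q}^n$, the following procedure returns a minimum generator of $C:=\operatorname{cone}(X)$ in polynomial time. We have added Line 6, which keeps the zero vector out of the output when $S_L$ is empty.

1: **function** MINIMUM-GENERATOR($X$)
2: &emsp; $S\leftarrow X$
3: &emsp; **for** $x\in X$ **do**
4: &emsp;&emsp; **if** $x\in\operatorname{cone}(S\setminus\{x\})$ **then** $S\leftarrow S\setminus\{x\}$
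5: &emsp; $S_L\leftarrow\{s\in S\mid -s\in\operatorname{cone}(S)\}$
6: &emsp; **if** $S_L=\emptyset$ **then return** $S$
7: &emsp; $V\leftarrow$ a basis of $\operatorname{span}(S_L)$ contained in $S_L$
8: &emsp; **return** $G:=(S\setminus S_L)\cup V\cup\{-\sum_{v\in V}v\}$

*Proof*: Correctness: The deletions in Line 4 preserve $\operatorname{cone}(S)=C$. An element that survives its test stays outside the cone of the others, because $S$ only shrinks. So $S=\{s_1,\dots,s_m\}$ is conically independent after the loop. Define $W$ and $r$ as in Lemma 7.

We have $s_i\in S_L$ if and only if some nonnegative relation $u$ of $S$ has $u_i>0$. If $S_L=\emptyset$, then $r=0$, and $S$ is minimum by Lemma 7.1). Otherwise $r>0$, and $W$ lies in the space of relations supported on $S_L$, which has dimension $|S_L|-|V|$. By Lemma 7.2), every finite generator $T$ satisfies
$$|T|\ge|S|-|S_L|+|V|+1\ge|G|.$$
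It remains to check that $G$ generates $C$. The set $V\cup\{-\sum_{v\in V}v\}$ has sum zero, so its cone contains $-V$ and equals $\operatorname{span}(S_L)$. Since $S_L\subseteq\operatorname{span}(S_L)\subseteq C$, we get $\operatorname{cone}(G)=C$.

Runtime: Lines 4 and 5 solve at most $2|X|$ linear feasibility problems in total, each in time polynomial in the input length [11]. Line 7 is one Gaussian elimination. □
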